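# Sample Complexity for Regularized Optimal Transport by Rounding

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In statistical applications of optimal transport, the two measures are seen only through $n$ samples each, and the transport cost between the empirical measures converges slowly in high dimension. Regularization repairs this. Genevay et al. (2019) obtained the rate $\mathcal O(n^{-1/2})$ for the entropic penalty. Ambrosio, Bergh, Freidling and Streck (n.d.) extended it to convex penalties whose conjugate is smooth and has positive second derivative.

The proofs have since become shorter. Rigollet and Stromme (2025) and Stromme (2023) treated the entropic case through the concavity of the dual problem, without smoothness of the cost. Han and Wiesel (2025), Yang and Zhang (2025) and González-Sanz, Nutz and Stromme (2026) gave arguments of this kind for general penalties. All of them rest on the theory of optimal dual potentials.

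This paper proves the theorem of Ambrosio et al. without that theory. We take the density of an arbitrary coupling, truncate it, evaluate it on the sample, and correct the rows and columns of the resulting matrix. The point is that the correction can be made without increasing the penalty. No optimizer of the primal or the dual problem is needed, and the only tools are Jensen's inequality and the bounded-differences bound for a variance. The estimate obtained is stronger than that of Ambrosio et al., but comparable estimates appear in the later works above. The contribution is the proof.

Section 2 defines the regularized problem, and Section 3 states the theorem and reviews its known proofs. Section 4 describes the correction of a matrix, and Section 5 derives the sample complexity from it.

## 2 Regularized Optimal Transport

Throughout, $\varepsilon>0$, and $\Phi\colon[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous, finite on $(0,\infty)$ and superlinear at infinity, with $\Phi(1)=0$. This includes every regularization function admitted by Ambrosio et al.

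**Definition 2.1** (Regularized optimal transport). Let $\alpha,\beta$ be probability measures on measurable spaces $X,Y$, and let $c\colon X\times Y\to\mathbb R$ be bounded and measurable. A *coupling density* of $\alpha$ and $\beta$ is a measurable function $p\ge0$ on $X\times Y$ such that $\int p(x,\cdot)\,d\beta=1$ for $\alpha$-almost all $x$ and $\int p(\cdot,y)\,d\alpha=1$ for $\beta$-almost all $y$. We set

$$F(p)=\int\big(cp+\varepsilon\Phi(p)\big)\,d(\alpha\otimes\beta),\qquad \mathrm{OT}_\varepsilon(\alpha,\beta)=\inf\{F(p): p\text{ a coupling density}\}.$$

The Legendre conjugate of $\Phi$ is $\Psi(t)=\max_{z\ge0}(tz-\Phi(z))$. We write $\Psi'(t)$ for the largest maximizing $z$. It is a subgradient of $\Psi$ at $t$, so it is nondecreasing in $t$ and equals the derivative wherever that exists. Since $\Phi$ is minimal at $1$, we have $\Psi'(t)\ge1$ for $t\ge0$.

**Example 2.1** (Entropy). For $\Phi(z)=z\log z-z+1$, one has $\Psi'(t)=e^t$.

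**Example 2.2** (Tsallis and quadratic penalties). For $q>1$ and $\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)}$, one has $\Psi'(t)=(1+(q-1)t)_+^{1/(q-1)}$.

Ambrosio et al. write their result in terms of the dual value

$$\mathrm D_\varepsilon(\alpha,\beta)=\sup_{u\in C(X),\,v\in C(Y)}\int\Big(u(x)+v(y)-\varepsilon\Psi\Big(\frac{u(x)+v(y)-c(x,y)}{\varepsilon}\Big)\Big)\,d(\alpha\otimes\beta).$$

In the setting of Theorem 3.1 below, $\mathrm D_\varepsilon=\mathrm{OT}_\varepsilon$ for all pairs of marginals. This is the standard Fenchel–Rockafellar duality, see Di Marino and Gerolin (2020). It serves here only to translate their statement, and none of our estimates uses it.

## 3 Sample Complexity via the Dual Problem

Let $X_1,\dots,X_n\sim\alpha$ and $Y_1,\dots,Y_n\sim\beta$ be independent, with empirical measures $\hat\alpha_n$ and $\hat\beta_n$. The result to be proved is the following.

**Theorem 3.1** (Ambrosio et al., Theorem 5.4). *Let $X,Y\subset\mathbb R^d$ be bounded, with diameters $|X|,|Y|$. Let $c$ be smooth and $L$-Lipschitz, let $\Phi\in C^1((0,\infty))$, and let $\Psi$ be smooth. Put $s=\lfloor d/2\rfloor+1$ and $\kappa=2L|X|+\|c\|_\infty$. Suppose that $D_\varepsilon>0$ and $C_\varepsilon\ge0$ satisfy $\Psi''(t)\ge D_\varepsilon$ and $|\Psi^{(r)}(t)|\le C_\varepsilon$ for $3\le r\le s$, whenever $|t|\le2(L|X|+\|c\|_\infty)/\varepsilon$. Then*

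$$\mathbb E\big|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|=\mathcal O\left(\frac{1+\Psi'(\kappa/\varepsilon)}{\sqrt n}\Big(1+\Big(\frac{C_\varepsilon}{\varepsilon D_\varepsilon}\Big)^{\lfloor d/2\rfloor}\Big)\right),$$

*with a constant depending only on $|X|$, $|Y|$, $d$ and $E=\max_{1\le i\le s}\|c^{(i)}\|_\infty$.*

As in the original proof (Lemma 4.4 there), the bound on the first derivative is understood to control the Lipschitz constant of $c$. That is, for non-convex domains it is taken over the convex hull.

Ambrosio et al. differentiate the optimality condition $s$ times, place the optimal potentials in a Sobolev ball, and apply a Rademacher bound for reproducing kernel Hilbert spaces.

The simplest earlier proofs of the rate that we know are those of Yang and Zhang (2025, Theorem 5) and González-Sanz, Nutz and Stromme (2026, Corollary 3.2 and Proposition 3.3). They start from four facts, collected in their Propositions 3 and 2.3 respectively:

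1. Strong duality holds.
2. The population and empirical dual problems have maximizers.
3. Maximizers satisfy first-order conditions, which identify the optimal coupling density.
4. The maximizers, and hence this density, are bounded uniformly in the marginals.

Concavity of the dual objective then bounds the bias by the errors in the row and column means of the optimal density evaluated on the sample. A variance computation controls these errors, and the Efron–Stein inequality controls the fluctuations.

We keep these last two probabilistic steps. The first comes from Rigollet and Stromme (2025) and Stromme (2023), and the second was brought to optimal transport by del Barrio and Loubes (2019). The four facts and the concavity argument are replaced by the elementary proposition of the next section, a truncation and Jensen's inequality.

## 4 Rounding to a Coupling

For a vector or a matrix, $\|\cdot\|$ denotes the *mean* of the absolute values of its entries. Let $U_n$ be the set of nonnegative $n\times n$ matrices in which every row and every column has mean $1$.

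**Proposition 4.1.** *Let $Q$ be a nonnegative $n\times n$ matrix with row means $a=(a_i)$ and column means $b=(b_j)$. There is $P\in U_n$ such that*

$$\sum_{i,j}\Phi(P_{ij})\le\sum_{i,j}\Phi(Q_{ij})\qquad\text{and}\qquad\|P-Q\|\le2\|a-1\|+\|b-1\|.$$

*Proof.* We first correct the rows. If $a_i>1$, slide the entries of row $i$ that exceed $1$ towards $1$ until the row has mean $1$. This happens at the latest when they have all reached $1$. If $a_i<1$, do the same with the entries below $1$. No value of $\Phi$ increases, because $\Phi$ is convex and minimal at $1$. The new matrix $R$ satisfies $\|R-Q\|=\|a-1\|$, so its column means $b'$ satisfy

$$\|b'-1\|\le\|a-1\|+\|b-1\|.\tag{1}$$

We now correct the columns, writing $R$ and $b'$ for the current matrix and its column means. The $b'_j$ average to $1$. Unless they all equal $1$, there are columns $j,k$ with $b'_j>1>b'_k$. In each row $i$, move the amount $\theta(R_{ij}-R_{ik})_+$ from column $j$ to column $k$, and let $\theta$ grow from $0$. At $\theta=\frac12$, column $j$ would be entrywise at most column $k$. So there is a first $\theta\le\frac12$ at which one of the two columns has mean $1$, and we stop there.

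This step moves pairs of entries towards their midpoints. It therefore preserves the row means and, by convexity, does not increase $\sum\Phi(R_{ij})$. Column $j$ only decreases, column $k$ only increases, and neither mean crosses $1$. Hence the distance $\|\cdot\|$ by which $R$ moves equals the decrease of $\|b'-1\|$.

A column of mean $1$ is never touched again, so after at most $n$ steps we reach some $P\in U_n$. By (1), these steps move the matrix by at most $\|a-1\|+\|b-1\|$ in total. Adding the distance $\|a-1\|$ used for the rows gives the claim. □

**Remark 4.1.** Rounding with an $\ell^1$ guarantee of this form is due to Altschuler, Weed and Rigollet (2017, Lemma 7). Their procedure rescales the matrix and adds a rank-one term, which can increase the penalty. The column step above uses instead the classical "Robin Hood" transfers of majorization theory, see Marshall, Olkin and Arnold (2011).

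## 5 Sample Complexity via the Primal Problem

We work in the setting of Definition 2.1, assume $|c|\le\gamma$, and put $M=\Psi'(4\gamma/\varepsilon)$. For a nonnegative matrix $P$, define

$$F_n(P)=\frac1{n^2}\sum_{i,j}\big(c(X_i,Y_j)P_{ij}+\varepsilon\Phi(P_{ij})\big),\qquad T_n=\inf_{P\in U_n}F_n(P).$$

Since $\Phi\ge0$ and the all-ones matrix lies in $U_n$, we have $|T_n|\le\gamma$.

Measurability causes no trouble. When finite, $F_n(P)$ is linear in the point $(P,\sum\Phi(P_{ij}))\in\mathbb R^{n^2+1}$, and these points have a countable dense subset. So $T_n$ is an infimum over a fixed countable list of matrices, and near-minimizers can be chosen measurably from that list.

The first lemma identifies $T_n$ with the empirical cost, even when sample points repeat, and shows that its bias is nonnegative. It is an instance of the data-processing inequality.

**Lemma 5.1.** *We have $T_n=\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)$ and $\mathbb ET_n\ge\mathrm{OT}_\varepsilon(\alpha,\beta)$.*

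*Proof.* Let $P\in U_n$ depend measurably on the sample, and let $(I,J)$ be uniform on $\{1,\dots,n\}^2$ and independent of the sample. Then $(X_I,Y_J)$ has law $\alpha\otimes\beta$. The row and column constraints give $\mathbb E[P_{IJ}\mid X_I]=\mathbb E[P_{IJ}\mid Y_J]=1$, so

$$p(x,y)=\mathbb E[P_{IJ}\mid X_I=x,\ Y_J=y]$$

is a coupling density. By Jensen's inequality, $\mathrm{OT}_\varepsilon(\alpha,\beta)\le F(p)\le\mathbb EF_n(P)$. Taking near-minimizers $P$ proves the second claim.

If the sample is held fixed, then $(X_I,Y_J)$ has law $\hat\alpha_n\otimes\hat\beta_n$, and the same argument gives $\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)\le T_n$. Conversely, a coupling density of $\hat\alpha_n$ and $\hat\beta_n$, evaluated at the points $(X_i,Y_j)$, is a matrix in $U_n$ with the same objective value. □

The second lemma bounds the bias from above. Truncating a density at height $M$ damages its marginals, but the saving in the penalty pays for the repair.

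**Lemma 5.2.** *We have $\mathbb ET_n\le\mathrm{OT}_\varepsilon(\alpha,\beta)+3\gamma\sqrt{M/n}$.*

*Proof.* Let $p$ be any coupling density with $F(p)<\infty$. Put $\bar p=\min(p,M)$ and $\delta=\int(p-\bar p)\,d(\alpha\otimes\beta)$. Since $M$ maximizes $z\mapsto4\gamma z-\varepsilon\Phi(z)$, we have pointwise

$$\varepsilon\Phi(\bar p)\le\varepsilon\Phi(p)-4\gamma(p-\bar p).$$

Also $c\bar p\le cp+\gamma(p-\bar p)$. Adding and integrating gives

$$F(\bar p)\le F(p)-3\gamma\delta.\tag{2}$$

Let $Q_{ij}=\bar p(X_i,Y_j)$, with row means $a$ and column means $b$. Given $X_i$, the entries of row $i$ are i.i.d., with mean $\mu_i=\int\bar p(X_i,\cdot)\,d\beta\le1$ and second moment at most $M\mu_i\le M$. Therefore

$$\mathbb E|a_i-1|\le\mathbb E(1-\mu_i)+\mathbb E|a_i-\mu_i|\le\delta+\sqrt{M/n},\tag{3}$$

and the same bound holds for $\mathbb E|b_j-1|$.

Proposition 4.1 and $|c|\le\gamma$ give, for every sample,

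$$T_n\le F_n(Q)+\gamma\big(2\|a-1\|+\|b-1\|\big).$$

We take expectations and use $\mathbb EF_n(Q)=F(\bar p)$, then (3) and (2):

$$\mathbb ET_n\le F(\bar p)+3\gamma\delta+3\gamma\sqrt{M/n}\le F(p)+3\gamma\sqrt{M/n}.$$

It remains to take the infimum over $p$. □

For the fluctuations we use a textbook consequence of the Efron–Stein inequality.

**Proposition 5.3** (Boucheron, Lugosi and Massart (2013), Corollary 3.2). *Let $Z$ be a measurable function of $N$ independent random variables. If changing any one of them changes $Z$ by at most $h$, then $\operatorname{Var}Z\le Nh^2/4$.*

We can now state the main result.

**Theorem 5.4.** *Let $\Delta_n=\mathbb E|\mathrm{OT}_\varepsilon(\hat\alpha_n,\hat\beta_n)-\mathrm{OT}_\varepsilon(\alpha,\beta)|$. The following hold for all $n\ge1$ and $\varepsilon>0$.*

*(i) If $c$ is measurable and $|c|\le\gamma$, then*

$$\Delta_n\le\frac{\gamma}{\sqrt n}\Big(\sqrt2+3\sqrt{\Psi'(4\gamma/\varepsilon)}\Big).$$

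*(ii) If $X,Y\subset\mathbb R^d$ are bounded and $c$ is $L$-Lipschitz, then*

$$\Delta_n\le3L\big(|X|+|Y|\big)\sqrt{\frac{\Psi'(2L|X|/\varepsilon)}{n}}.$$

*In particular, Theorem 3.1 holds.*

*Proof.* (i) Every row and column of a matrix $P\in U_n$ sums to $n$. Changing one of the $2n$ sample points therefore changes the cost term of $F_n(P)$ by at most $2\gamma/n$, and it leaves the penalty term unchanged. So $T_n$ changes by at most $2\gamma/n$, and $\operatorname{Var}T_n\le2\gamma^2/n$ by Proposition 5.3. By Lemmas 5.1 and 5.2,

$$\Delta_n\le\sqrt{\operatorname{Var}T_n}+\big|\mathbb ET_n-\mathrm{OT}_\varepsilon(\alpha,\beta)\big|\le\gamma\sqrt{2/n}+3\gamma\sqrt{M/n}.$$

(ii) The function $m(y)=\frac12\big(\sup_xc(x,y)+\inf_xc(x,y)\big)$ is $L$-Lipschitz, and $|c-m|\le L|X|/2$. Replacing $c$ by $c-m$ subtracts $\int m\,d\beta$ from the population value and $\int m\,d\hat\beta_n$ from the empirical value. These differ in expected absolute value by at most $\sqrt{\operatorname{Var}m(Y_1)/n}\le L|Y|/\sqrt n$. Part (i), applied to $c-m$ with $\gamma=L|X|/2$, thus gives

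$$\Delta_n\le\frac{L|X|}{2\sqrt n}\Big(\sqrt2+3\sqrt{\Psi'(2L|X|/\varepsilon)}\Big)+\frac{L|Y|}{\sqrt n}.$$

The claim follows because $\Psi'\ge1$ on $[0,\infty)$.

To obtain Theorem 3.1, apply (ii) with the least Lipschitz constant $L_0$ of $c$, which satisfies $L_0\le\min(L,\sqrt{2d}\,E)$. Since $1\le\Psi'(2L_0|X|/\varepsilon)\le\Psi'(\kappa/\varepsilon)$, we get

$$\Delta_n\le3\sqrt{2d}\,E\,\big(|X|+|Y|\big)\,\frac{\Psi'(\kappa/\varepsilon)}{\sqrt n}.$$

The remaining factor $1+(C_\varepsilon/(\varepsilon D_\varepsilon))^{\lfloor d/2\rfloor}$ in Theorem 3.1 is at least $1$. □

**Remark 5.1.** Theorem 5.4 needs neither differentiability nor strict convexity of $\Phi$ or $\Psi$. In particular, it covers Example 2.2 for every $\varepsilon$, whereas the hypothesis $D_\varepsilon>0$ of Theorem 3.1 fails there for small $\varepsilon$.

**Remark 5.2.** If the truncation in Lemma 5.2 is omitted, then $\mu_i=1$, and the same computation gives

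$$\mathbb ET_n\le F(p)+3\gamma\sqrt{\operatorname{Var}_{\alpha\otimes\beta}(p)/n}$$

for every coupling density $p$. For the optimal density this recovers, up to constants, the second estimate in Proposition 3.1 of González-Sanz, Nutz and Stromme (2026). For Lipschitz costs, those authors go on to bound this variance through the intrinsic dimension of the marginals. That yields a better dependence on small $\varepsilon$ than Theorem 5.4, and we do not reprove it.

## References

Altschuler, Jason, Jonathan Weed, and Philippe Rigollet (2017). "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration". In: *Advances in Neural Information Processing Systems*. Vol. 30.

Ambrosio, Valeria, Bjarne Bergh, Tobias Freidling, and Lauritz Streck (n.d.). "Sample Complexity for Regularized Optimal Transport". Manuscript, University of Cambridge.

Boucheron, Stéphane, Gábor Lugosi, and Pascal Massart (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

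del Barrio, Eustasio and Jean-Michel Loubes (2019). "Central limit theorems for empirical transportation cost in general dimension". In: *Ann. Probab.* 47.2, pp. 926–951.

Di Marino, Simone and Augusto Gerolin (2020). "Optimal Transport losses and Sinkhorn algorithm with general convex regularization". arXiv:2007.00976.

Genevay, Aude, Lénaïc Chizat, Francis Bach, Marco Cuturi, and Gabriel Peyré (2019). "Sample Complexity of Sinkhorn Divergences". In: *Proceedings of Machine Learning Research*. Vol. 89, pp. 1574–1583.

González-Sanz, Alberto, Marcel Nutz, and Austin J. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Han, Ruiyu and Johannes Wiesel (2025). "Sample complexity for divergence regularized optimal transport with radial cost". arXiv:2510.05685.

Marshall, Albert W., Ingram Olkin, and Barry C. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications*. 2nd ed. Springer.

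Rigollet, Philippe and Austin J. Stromme (2025). "On the sample complexity of entropic optimal transport". In: *Ann. Statist.* 53.1, pp. 61–90.

Stromme, Austin J. (2023). "Minimum intrinsic dimension scaling for entropic optimal transport". arXiv:2306.03398.

Yang, Jiaping and Yunxin Zhang (2025). "General Divergence Regularized Optimal Transport: Sample Complexity and Central Limit Theorems". arXiv:2510.02489.
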